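# Piecewise convex–concave extreme functions have slope sets of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Summa proved that an extreme function for the one-dimensional Gomory–Johnson infinite group relaxation is piecewise linear if it is piecewise $\mathcal C^2$. We determine what remains true without smoothness, for extreme functions made of finitely many convex or concave pieces. Such a function need not be piecewise linear, but if it has $n$ pieces, then the closure of its set of slopes has Cantor–Bendixson rank at most $n+2$. Conversely, for a fixed right-hand side, every Lipschitz convex function for which this rank is a finite number $r$ occurs, after rescaling, in an extreme function with $O(r)$ pieces. The largest possible rank is therefore $\Theta(n)$.

The same construction shows that Di Summa's theorem has no counterpart for finite cyclic groups. Fix $d\ge2$ and a rational right-hand side with odd denominator. For all large odd multiples $q$ of this denominator, the master cyclic group polyhedron of order $q$ has a facet made of boundedly many polynomial pieces, one of which has degree exactly $d$ and covers a fixed fraction of the group.

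## 1 Introduction

The group relaxations of Gomory and Johnson [7, 8] turn the search for general-purpose cutting planes into the study of a convex set of functions. Each of these functions converts a row of a simplex tableau into a cut, and the extreme points of the set are the rules that cannot be obtained by averaging other rules. This paper is about the shapes that the extreme points can have. We work with the one-row pure integer model, and refer to [3] for its connection with integer programming.

For $b\in(0,1)$, the relaxation $I_b$ consists of the finitely supported $y:\mathbb R\to\mathbb Z_+$ with $\sum_x xy(x)\in b+\mathbb Z$. A function $\pi:\mathbb R\to\mathbb R_+$ is *valid* if $\sum_x\pi(x)y(x)\ge1$ for all $y\in I_b$. It is *minimal* if, in addition, no other valid function lies below it, and *extreme* if it is valid and is not the midpoint of two different valid functions. Extreme functions are minimal. If a minimal function is the midpoint of two valid functions, then these are minimal too. We write
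$$\Delta_\pi(x,y):=\pi(x)+\pi(y)-\pi(x+y).$$

**Theorem 1** (Gomory and Johnson [8]). *A function $\pi:\mathbb R\to\mathbb R_+$ is minimal for $I_b$ if and only if it vanishes on $\mathbb Z$, it is subadditive ($\Delta_\pi\ge0$), and it is symmetric ($\pi(x)+\pi(b-x)=1$ for all $x$). Such a function has period $1$ and values in $[0,1]$.*

Gomory and Johnson [9] expected all continuous extreme functions to be piecewise linear. Counterexamples were found by Basu, Conforti, Cornuéjols and Zambelli [1] and by Basu, Conforti, Di Summa and Paat [2]. The latter also constructed piecewise linear extreme functions with any number $k\ge2$ of slopes. Di Summa [6] then proved that no counterexample is piecewise $\mathcal C^2$, and asked how far this hypothesis can be relaxed.

The examples just mentioned all oscillate. The counterexamples are not piecewise monotone, and the number of local maxima of the $k$-slope functions grows with $k$. The proof in [6], for its part, uses smoothness to find finitely many intervals on which $\pi'$ is monotone. This suggests keeping the monotonicity and discarding the smoothness. If the curvature of an extreme function changes sign a bounded number of times, must the function be piecewise linear? If it is piecewise linear, is its number of slopes bounded? We answer both questions in the negative, and we identify the restriction that does hold.

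We say that $\pi$ is *piecewise convex–concave with $n$ pieces* if there are breakpoints $0=v_0<\dots<v_n=1$ such that $\pi$ is convex or concave on each open interval $(v_{i-1},v_i)$. Continuity at the breakpoints is not required. The *slope set* $\Sigma(\pi)$ is the closure in $\mathbb R$ of the set of values that $\pi'$ takes at its points of existence in $(0,1)$.

For a closed set $\Sigma\subseteq\mathbb R$, put $\Sigma^{(0)}:=\Sigma$ and let $\Sigma^{(k+1)}$ be the set of accumulation points of $\Sigma^{(k)}$. The (Cantor–Bendixson) *rank* of $\Sigma$ is the least integer $k$ with $\Sigma^{(k)}=\emptyset$, and is infinite if there is no such integer. A nonempty finite set has rank $1$, a convergent sequence of distinct points together with its limit has rank $2$, and every set of finite rank is countable.

Finally, a function $f:[0,1]\to\mathbb R$ *occurs* in $\pi$ if there are $u,w\in\mathbb R$ and $\varepsilon,\delta>0$ such that $\pi(u+\varepsilon x)=w+\delta f(x)$ for all $x\in[0,1]$. Our main results are the following two theorems.

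**Theorem 2.** *If an extreme function $\pi$ for $I_b$ is piecewise convex–concave with $n$ pieces, then $\Sigma(\pi)$ has rank at most $n+2$.*

**Theorem 3.** *For every $b\in(0,1)$ there is an integer $n_b$ with the following property. Let $f:[0,1]\to\mathbb R$ be convex and Lipschitz, and let $\Sigma(f)$ have finite rank $r$. Then $f$ occurs in a Lipschitz extreme function $\pi$ for $I_b$ that is piecewise convex–concave with at most $12r+n_b$ pieces. If $f$ is piecewise linear, so is $\pi$.*

Every nonempty countable compact set is the slope set of a Lipschitz convex function: take for $f'$ the quantile function of a probability measure that charges each of its points. Also, if $f$ occurs in $\pi$, then $\Sigma(\pi)$ contains a multiple of $\Sigma(f)$. The two theorems therefore give the following.

**Corollary 4.** *Fix $b\in(0,1)$.*

(i) *A Lipschitz convex function occurs in some piecewise convex–concave extreme function if and only if its slope set has finite rank.*

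(ii) *For $n\ge n_b+12$, the largest rank of the slope set of an extreme function with $n$ convex or concave pieces lies between $\lfloor (n-n_b)/12\rfloor$ and $n+2$.*

(iii) *There are continuous piecewise linear extreme functions with arbitrarily many slopes and at most $n_b+12$ convex or concave pieces. There are Lipschitz extreme functions with infinitely many slopes and at most $n_b+24$ such pieces.*

Our construction also bears on the finite model. Let $G_q:=\frac1q\mathbb Z/\mathbb Z$ and $b\in G_q\setminus\{0\}$. The nonnegative, subadditive, symmetric functions on $G_q$ that vanish at $0$ form a polytope. Its vertices, the *extreme functions for $(G_q,b)$*, define the nontrivial facets of the master cyclic group polyhedron [7]. In view of [6], one might expect a facet that is piecewise smooth, uniformly in $q$, to be close to a piecewise linear function with boundedly many pieces. This fails even for piecewise polynomials.

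**Theorem 5.** *Let $d\ge2$, and let $b\in(0,1)$ be a rational number with odd denominator. There is a constant $K$ such that, for every odd $q\ge K$ with $qb\in\mathbb Z$, some extreme function $\theta$ for $(G_q,b)$ has the following properties:*

(i) *$|\theta(x+1/q)-\theta(x)|\le K/q$ for all $x\in G_q$;*

(ii) *$\{0,1/q,\dots,(q-1)/q\}$ splits into at most $K$ intervals, on each of which $\theta$ agrees with a polynomial of degree at most $d$;*

(iii) *one of these intervals has at least $q/K$ points, and the coefficient of $x^d$ in its polynomial is at least $1/K$.*

The idea of perturbing $\pi$ by a function whose derivative depends only on $\pi'$ is due to Di Summa [6]. We replace his estimates near the zeros of $\Delta_\pi$ by an argument with Legendre transforms, which needs no smoothness. The background function in our construction is a symmetric two-slope fill-in, in the spirit of [4, 8, 10]. The facts on convex functions that we use are in [11].

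Theorems 2, 3 and 5 are proved in Sections 2, 3 and 4, respectively. Section 5 discusses the relation with [6] and some remaining questions.

## 2 Proof of the upper bound

In this section $\pi$ is a minimal function for $I_b$ that is piecewise convex–concave with breakpoints $v_0,\dots,v_n$, and $\Sigma:=\Sigma(\pi)$. We attach to $\pi$ finitely many functions of the slope, which span a space of dimension at most $n+2$. We then show that, if $\pi$ is extreme, each passage to a set of accumulation points uses up one dimension.

### 2.1 Tangent lines

Let $J_i:=[v_{i-1},v_i]$. Since $\pi$ is bounded, its restriction to the interior of $J_i$ has a continuous extension $\pi_i$ to $J_i$. We regard affine pieces as convex. For $s\in\mathbb R$ define
$$c_i(s):=\begin{cases}\min_{x\in J_i}(\pi_i(x)-sx)&\text{if $\pi_i$ is convex,}\\ \max_{x\in J_i}(\pi_i(x)-sx)&\text{otherwise.}\end{cases}$$
A point attaining this value is a *contact point* for $s$, and $x_i(s)$ denotes any such point. The function $c_i$ is Lipschitz, and $c_i'=-x_i$ almost everywhere. For $x$ in the interior of $J_i$, let $\partial\pi(x)$ be the closed interval whose endpoints are the one-sided derivatives $\pi'_-(x)$ and $\pi'_+(x)$. Then $x$ is a contact point for every $s\in\partial\pi(x)$.

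Let $\mathcal T$ consist of $c_1,\dots,c_n$ and of the affine functions $s\mapsto a-sv$, where $v$ is a breakpoint and $a$ is $\pi(v)$ or a one-sided limit of $\pi$ at $v$. Define the finite sets
$$\mathcal D:=\{s\mapsto c(s)+\tilde c(s)-\hat c(s)+hs:\ c,\tilde c,\hat c\in\mathcal T,\ h\in\{0,1\}\},$$
$$Z(s):=\{D\in\mathcal D:D(s)=0\}.$$
By continuity, $Z(s)\subseteq Z(s_0)$ for all $s$ close to $s_0$. We call $s_0$ *repetitive* if it is the limit of a sequence of distinct points $s\in\Sigma$ with $Z(s)=Z(s_0)$.

### 2.2 Defining the perturbation function

In this subsection and the next we assume that a repetitive point $s_0$ exists. Fix a compact interval around $s_0$ on which no member of $\mathcal D\setminus Z(s_0)$ vanishes. In it, choose points $t_0<\dots<t_{n+3}$ of $\Sigma$ with $Z(t_j)=Z(s_0)$.

The continuous functions $P:\mathbb R\to\mathbb R$ that are affine on each $[t_{j-1},t_j]$ and vanish outside $(t_0,t_{n+3})$ form a space of dimension $n+2$. We can therefore choose such a $P\neq0$ for which
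$$\gamma(x):=\int_0^xP(\pi'(u))\,du$$
vanishes at $v_1,\dots,v_n$ and at $b$. The function $\gamma$ is Lipschitz and has period $1$.

**Lemma 6.** *The function $\gamma$ is not identically zero. If $x\in J_i$ is a contact point for $s$ and $c=c_i$, or if $x$ is a breakpoint and $c(s)=a-sx$, then*
$$\gamma(x)=P(s)x+\int_{-\infty}^sP'(u)c'(u)\,du.\tag{1}$$
*Moreover, $\int_{\mathbb R}P'c'=0$ for every $c\in\mathcal T$.*

*Proof.* Some $P(t_j)$ is nonzero. Since $t_j\in\Sigma$ and $\pi'$ is piecewise monotone, $\pi'$ is arbitrarily close to $t_j$ on sets of positive measure. Hence $\gamma\ne0$.

For a breakpoint both sides of (1) vanish, and $\int_{\mathbb R}P'c'=0$ because $c'$ is constant. Now let $x\in J_i$ be a contact point for $s$, and suppose that $\pi_i$ is convex. Then $\pi'\le s$ almost everywhere on $(v_{i-1},x)$. For almost every $u<s$, the part of this interval where $\pi'<u$ has length $x_i(u)-v_{i-1}$. Writing $P(\pi')=P(s)-\int_{\pi'}^sP'$ and applying Fubini's theorem, we get
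$$\gamma(x)=P(s)(x-v_{i-1})-\int_{-\infty}^sP'(u)\,(x_i(u)-v_{i-1})\,du,$$
which is (1). If $\pi_i$ is concave, the same computation on $(x,v_i)$ gives
$$-\gamma(x)=P(s)(v_i-x)-\int_{-\infty}^sP'(u)\,(v_i-x_i(u))\,du,$$
which is again (1).

Finally, take $s>t_{n+3}$. Between $x_i(s)$ and one of the endpoints of $J_i$ we have $\pi'\ge s$, so $\gamma$ is constant there. Thus $\gamma(x_i(s))=0$, and (1) gives $\int_{\mathbb R}P'c_i'=0$. ∎

For $D\in\mathcal D$, put $\widetilde D(s):=\int_{-\infty}^sP'(u)D'(u)\,du$.

**Lemma 7.** *There is a constant $K$ such that $|\widetilde D(s)|\le K|D(s)|$ for all $D\in\mathcal D$ and $s\in\mathbb R$.*

*Proof.* By Lemma 6, $\widetilde D$ vanishes outside $(t_0,t_{n+3})$. If $D\notin Z(s_0)$, then $|D|$ is bounded away from zero on $[t_0,t_{n+3}]$, while $\widetilde D$ is bounded. If $D\in Z(s_0)$, then $D$ vanishes at every $t_j$. Since $P'$ is constant on $(t_{j-1},t_j)$, we have $\widetilde D=P'D$ on that interval. ∎

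### 2.3 Proving that $\pi$ is not extreme

**Lemma 8.** *If $|t|$ is sufficiently small, then $\varphi:=\pi+t\gamma$ is a minimal function. In particular, $\pi$ is not extreme.*

*Proof.* Assume that $|t|K\le1$ and that $s\mapsto s+tP(s)$ is strictly increasing. We first prove that $\varphi$ is subadditive.

Take $\bar x,\bar y,\bar z\in[0,1)$ with $h:=\bar x+\bar y-\bar z\in\{0,1\}$. Let $F_1,F_2,F_3$ be the open pieces or the single breakpoints that contain $\bar x,\bar y,\bar z$, and let
$$\Pi:=\{(x,y,z)\in\overline{F_1}\times\overline{F_2}\times\overline{F_3}:x+y-z=h\}.$$
The points of $\Pi$ in $F_1\times F_2\times F_3$ are dense in $\Pi$. On these points consider $\Delta_\pi=\pi(x)+\pi(y)-\pi(z)$ and the analogous $\Delta_\gamma$, and extend both continuously to $\Pi$. Then $\Delta_\pi\ge0$ on $\Pi$. It suffices to show that $\Delta_\pi+t\Delta_\gamma\ge0$ at a point $(x,y,z)$ where this function attains its minimum over $\Pi$. Call a coordinate of this point *free* if it is not a breakpoint.

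**Claim.** *There is an $s\in\mathbb R$ that belongs to $\partial\pi(\xi)$ for every free coordinate $\xi$.*

*Proof of claim.* Any two free coordinates can be moved slightly, in both directions, while the third stays fixed. If $x$ and $y$ are free, minimality gives $\varphi'_+(x)\ge\varphi'_-(y)$ and $\varphi'_+(y)\ge\varphi'_-(x)$. If $x$ and $z$ are free, it gives $\varphi'_+(x)\ge\varphi'_+(z)$ and $\varphi'_-(x)\le\varphi'_-(z)$, and similarly for $y$ and $z$. At free coordinates $\varphi'_\pm=\pi'_\pm+tP(\pi'_\pm)$, so the same inequalities hold for $\pi$. Hence the intervals $\partial\pi(\xi)$ intersect pairwise, and therefore have a common point. ⋄

For each of the three coordinates $\xi$, free or not, there is now a $c\in\mathcal T$ such that the value of $\pi$ used at $\xi$ is $c(s)+s\xi$ and (1) holds at $\xi$. Adding these identities with signs $+,+,-$ gives a function $D\in\mathcal D$ with $\Delta_\pi=D(s)$ and $\Delta_\gamma=\widetilde D(s)$. In particular $D(s)\ge0$, and Lemma 7 yields $\Delta_\pi+t\Delta_\gamma\ge0$. So $\varphi$ is subadditive.

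The same holds for $-t$, so $\Delta_\gamma$ vanishes wherever $\Delta_\pi$ does. Thus $\gamma(x)+\gamma(b-x)=\gamma(b)=0$, and $\varphi$ is symmetric. It clearly vanishes on $\mathbb Z$. It is nonnegative because it is bounded and $\varphi(x)\ge\varphi(jx)/j$ for all integers $j\ge1$. By Theorem 1, $\varphi$ is minimal. ∎

### 2.4 Bounding the rank

Let $\pi$ be extreme. By Lemma 8, no point is repetitive. Let $\rho(s)$ be the dimension of the linear span of $Z(s)$. This span lies in the span of $c_1,\dots,c_n$ and the affine functions, and it does not contain the constant $1$. Hence $\rho(s)\le n+1$.

We show by induction that $\rho\ge k$ on $\Sigma^{(k)}$, the case $k=0$ being trivial. Let $s_0\in\Sigma^{(k+1)}$. As $s_0$ is not repetitive, there is an $s\in\Sigma^{(k)}$ with $Z(s)\subsetneq Z(s_0)$. A member of $Z(s_0)\setminus Z(s)$ does not vanish at $s$, so it is not in the span of $Z(s)$. Thus $\rho(s_0)>\rho(s)\ge k$.

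It follows that $\Sigma^{(n+2)}=\emptyset$, which proves Theorem 2.

## 3 Proof of the lower bound

We place a sequence of convex blocks near a point $p$, and the infimal convolutions of equal or neighboring blocks near $2p$. The additivity relations among the blocks make the slopes of any perturbation a function $Q$ of the slopes of $\pi$. Further relations then force $Q$ to be affine.

We use the Interval Lemma [9] in the following form (see [3]). If $U,V$ are nondegenerate closed intervals, and continuous functions satisfy $\alpha(x)+\tilde\alpha(y)=\kappa(x+y)$ on $U\times V$, then $\alpha,\tilde\alpha,\kappa$ are affine on $U,V,U+V$, with a common slope.

### 3.1 Embedding two functions

Choose $p\in\mathbb R$ and $L\ge1$ so that the eight points
$$0,\quad b,\quad p,\quad b-p,\quad 2p,\quad b-2p,\quad b/2,\quad (b+1)/2\tag{2}$$
have pairwise distances at least $2/L$ in $\mathbb R/\mathbb Z$. This is possible for all but finitely many $p$ modulo $1$. The *mirror image* of a set is its image under $x\mapsto b-x$.

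**Lemma 9.** *Let $A:[-T,T]\to\mathbb R$ and $C:[-2T,2T]\to\mathbb R$ be $1$-Lipschitz functions with $A(x)+A(y)\ge C(x+y)$. Let $\varepsilon>0$ satisfy $\varepsilon L\max\{T,\|A\|_\infty,\|C\|_\infty\}\le0.01$. Then there is an $L$-Lipschitz minimal function $\pi$ for $I_b$ such that*
$$\pi(p+\varepsilon x)=0.3+\varepsilon LA(x)\quad(|x|\le T),\qquad \pi(2p+\varepsilon z)=0.6+\varepsilon LC(z)\quad(|z|\le2T).$$
*Outside these two windows and their mirror images, $\pi$ consists of $O(L)$ linear pieces with slopes $\pm L$, and $\pi(x)=L|x|$ for $|x|\le1/(2L)$.*

*Proof.* We work on $\mathbb R/\mathbb Z$. Let $U_0$ be the arc $|x|\le1/(2L)$, and put $\pi(x)=L|x|$ there. Continue the graph upwards from both ends of the first window, with slopes $\pm L$, until it reaches height $1/2$. Call the resulting arc $U_1$. Continue the graph downwards from the second window in the same way. Define $\pi$ on the mirror images of these three arcs by symmetry.

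Each of the six arcs lies within distance $1/(2L)$ of the corresponding point in (2). So they are disjoint, and they avoid $b/2$ and $(b+1)/2$. Cutting the rest of the circle at these two points leaves four pairs of mirror arcs. Divide one arc of each pair into $\lceil5L\rceil$ equal parts. On each part put a tent with slopes $\pm L$ and value $1/2$ at both ends, and define $\pi$ on the other arc by symmetry. The tents have height at most $0.1$.

The function $\pi$ is symmetric and $L$-Lipschitz. It is at least $0.29$ on $U_1$, and at least $0.39$ outside $U_0\cup U_1$. By symmetry, subadditivity amounts to the inequality $\pi(x)+\pi(y)+\pi(w)\ge1$ for $x+y+w=b$. Up to permuting the three points, there are three cases.

*Case 1: $x\in U_0$.* Then $\pi(x+y)\le L|x|+\pi(y)=\pi(x)+\pi(y)$.

*Case 2: no point is in $U_0$ and at most one is in $U_1$.* Then the sum is at least $0.29+2\cdot0.39>1$.

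*Case 3: $x,y\in U_1$.* Let $x',y'$ be the points of the first window nearest to $x,y$. The hypothesis on $A$ and $C$ gives $\pi(x')+\pi(y')\ge\pi(x'+y')$. Hence
$$\pi(x)+\pi(y)=\pi(x')+\pi(y')+L|x-x'|+L|y-y'|\ge\pi(x+y).\qquad∎$$

### 3.2 Convex blocks

Let $S\subseteq[-1,1]$ be a countable closed set containing $\pm1$. Its *gaps* are the components of $[-1,1]\setminus S$. Let $M\ge1$. A sequence $\Phi_0,\dots,\Phi_{M+1}$ of convex Lipschitz functions on $[-1,1]$ is *admissible* if:

- every $\Phi_i$ is affine on every gap of $S$;
- for $i\ge1$, the derivative of $\Phi_i$ has a jump at every point of $S\cap(-1,1)$;
- $D_l:=2\Phi_l-\Phi_{l-1}-\Phi_{l+1}\ge0$ for $l=1,\dots,M$.

Given such a sequence, let $R>1$ exceed the sup norms and the Lipschitz constants of all the $\Phi_i$. For $0\le m\le2M+2$ put $\Psi_m:=\Phi_{\lfloor m/2\rfloor}+\Phi_{\lceil m/2\rceil}$. The *blocks* are the convex $1$-Lipschitz functions
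$$A_i(x):=\max_{|s|\le1}\,(sx-\Phi_i(s)),\qquad C_m(z):=\max_{|s|\le1}\,(sz-\Psi_m(s)).$$
The third condition says that $\Phi_i(s)$ is concave in $i$, so $\Phi_i+\Phi_j\le\Psi_{i+j}$. Consequently
$$A_i(x)+A_j(y)\ge C_{i+j}(x+y),\qquad C_{2i}(2x)=2A_i(x).\tag{3}$$

Put $T:=10R(M+2)$, and define on $[-T,T]$ and $[-2T,2T]$, respectively,
$$A(x):=\min_iA_i(x-10Ri),\qquad C(z):=\min_mC_m(z-10Rm).$$

**Lemma 10.** *For $0<\varepsilon\le1/(300LT)$, the functions $A$ and $C$ satisfy the hypotheses of Lemma 9. The resulting minimal function $\pi$ is piecewise convex–concave with $6M+O(L)$ pieces, and*
$$\begin{aligned}\pi(p+\varepsilon(10Ri+x))&=0.3+\varepsilon LA_i(x)&&(|x|\le R),\\ \pi(2p+\varepsilon(10Rm+z))&=0.6+\varepsilon LC_m(z)&&(|z|\le2R).\end{aligned}\tag{4}$$
*Outside the intervals in (4), which we call cores, and their mirror images, $\pi$ consists of $O(M+L)$ linear pieces with slopes $\pm L$.*

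*Proof.* The inequality $A(x)+A(y)\ge C(x+y)$ follows from (3). We have $\big|A_i(x)-|x|\big|\le R$ and $\big|C_m(z)-|z|\big|\le2R$. Hence $|A|,|C|\le3T$, and on each core the minimum is attained by its own block. This gives (4).

The blocks have slope $-1$ to the left of their cores and slope $1$ to the right. So between two consecutive cores the minimum is a tent formed by the two neighboring blocks. Cutting at the tips of these tents divides $A$ into $M+2$ convex pieces and $C$ into $2M+3$. Their mirror images are concave. ∎

For $\sigma\in S$ define
$$X_i(\sigma):=\{x\in[-R,R]:A_i(x)=\sigma x-\Phi_i(\sigma)\}.$$
This is the interval $[\Phi_i'(\sigma-),\Phi_i'(\sigma+)]$, where we read $\Phi_i'(-1-)=-R$ and $\Phi_i'(1+)=R$. It is nonempty, and it is nondegenerate for $i\ge1$.

Because the $\Phi_i$ are affine on gaps, the maxima defining the blocks are attained in $S$. Thus the intervals $X_i(\sigma)$, $\sigma\in S$, cover $[-R,R]$. Likewise, if $|i-j|\le1$, the intervals $X_i(\sigma)+X_j(\sigma)$ cover $[-2R,2R]$. In this case the inequality in (3) is an equality on $X_i(\sigma)\times X_j(\sigma)$, since $\Psi_{i+j}=\Phi_i+\Phi_j$.

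**Lemma 11.** *Let $\alpha_i:[-R,R]\to\mathbb R$ and $\kappa_m:[-2R,2R]\to\mathbb R$ be Lipschitz functions such that $\alpha_i(x)+\alpha_j(y)=\kappa_{i+j}(x+y)$ whenever $A_i(x)+A_j(y)=C_{i+j}(x+y)$.*

(i) *There is a function $Q:S\to\mathbb R$ such that $\alpha_i$ is affine with slope $Q(\sigma)$ on $X_i(\sigma)$, and $\kappa_{i+j}$ is affine with slope $Q(\sigma)$ on $X_i(\sigma)+X_j(\sigma)$ for $|i-j|\le1$.*

(ii) *Suppose that $Q$ is Lipschitz, and extend it affinely across the gaps of $S$. If $\sigma<\tau$ are points of $S$ at which $D_l$ vanishes, then $\int_\sigma^\tau D_l'Q'=0$.*

*Proof.* Apply the Interval Lemma to $X_i(\sigma)\times X_{i+1}(\sigma)$ for all $i\ge1$, and also for $i=0$ if $X_0(\sigma)$ is nondegenerate. This proves the assertion of (i) about the $\alpha_i$. The assertion about $\kappa_{i+j}$ follows from $\kappa_{i+j}(x+y)=\alpha_i(x)+\alpha_j(y)$.

For (ii), put $a_i(\sigma):=Q(\sigma)x-\alpha_i(x)$, which does not depend on the choice of $x\in X_i(\sigma)$. Since $S$ is countable, $\alpha_i'=Q\circ A_i'$ almost everywhere. Take $x\in X_i(\sigma)$ and $y\in X_i(\tau)$. Fubini's theorem, used as in Lemma 6, gives
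$$\alpha_i(y)-\alpha_i(x)=Q(\tau)(y-x)-\int_\sigma^\tau Q'(s)\,(\Phi_i'(s)-x)\,ds,$$
that is,
$$a_i(\tau)-a_i(\sigma)=\int_\sigma^\tau\Phi_i'Q'.\tag{5}$$

Now use $D_l(\sigma)=0$. Take $x\in X_{l-1}(\sigma)$, $y\in X_{l+1}(\sigma)$ and $w:=(x+y)/2$. By (3),
$$A_{l-1}(x)+A_{l+1}(y)=2(\sigma w-\Phi_l(\sigma))\le2A_l(w)=C_{2l}(2w)\le A_{l-1}(x)+A_{l+1}(y).$$
Equality holds throughout. Hence $w\in X_l(\sigma)$ and $\alpha_{l-1}(x)+\alpha_{l+1}(y)=\kappa_{2l}(2w)=2\alpha_l(w)$. It follows that $2a_l-a_{l-1}-a_{l+1}$ vanishes at $\sigma$. For the same reason it vanishes at $\tau$, and (5) completes the proof. ∎

### 3.3 Choosing the blocks

Let $f$ and $r$ be as in Theorem 3. After multiplying $f$ by a positive constant, we may assume that $\Sigma(f)\subseteq(-1,1)$. Put
$$S_k:=\Sigma(f)^{(k)}\cup\{-1,1\},\qquad S:=S_0,\qquad M:=2r,$$
so that $S_r=\{-1,1\}$.

Let $0\le k<r$. Every $w\in S_k\setminus S_{k+1}$ is isolated in $S_k$, and so has immediate neighbors $w^-<w<w^+$ in $S_k$. Let $H_w$ be a hat function: it is continuous, positive at $w$, zero outside $(w^-,w^+)$, and affine on $[w^-,w]$ and on $[w,w^+]$. It is a linear combination of $|s-w^-|$, $|s-w|$ and $|s-w^+|$. There are countably many hats, so we can scale them to make the coefficients of all these combinations absolutely summable.

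Inside a gap of $S_{k+1}$ the points of $S_k$ have no accumulation point, so we can number them in increasing order by consecutive integers. Do this in every gap. Let $D_{2k+1}$ be the sum of the hats with odd numbers, and $D_{2k+2}$ the sum of those with even numbers. Within each sum the intervals $(w^-,w^+)$ are pairwise disjoint.

We have obtained nonnegative functions $D_l(s)=\sum_{\sigma\in S}\beta_{l,\sigma}|s-\sigma|$, for $l=1,\dots,M$, with absolutely summable coefficients. Choose summable weights $e_\sigma>\sum_l|\beta_{l,\sigma}|$, and define
$$\Phi_0(s):=\max_{x\in[0,1]}(sx-f(x)),\qquad \Phi_i(s):=\Phi_0(s)+i\sum_{\sigma\in S}e_\sigma|s-\sigma|-\sum_{1\le l<i}(i-l)D_l(s).$$

This sequence is admissible. Indeed, $\Phi_0$ is convex and Lipschitz, and it is affine on each gap of $S$ because the maximizer does not change along a gap. For $i\ge1$, every $|s-\sigma|$ has a positive coefficient in $\Phi_i-\Phi_0$. Finally, $2\Phi_l-\Phi_{l-1}-\Phi_{l+1}=D_l$.

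Let $\pi$ be given by Lemma 10. Since $f$ is convex and $1$-Lipschitz, $A_0=f$ on $[0,1]$, so $f$ occurs in $\pi$. As $L$ depends only on $b$, the function $\pi$ has at most $12r+n_b$ pieces. If $f$ is piecewise linear, then $S$ is finite and $\pi$ is piecewise linear.

### 3.4 Proving that $\pi$ is extreme

Suppose that $\pi+\gamma$ and $\pi-\gamma$ are valid, and hence minimal. Then
$$|\gamma|\le\pi,\qquad|\Delta_\gamma|\le\Delta_\pi,\qquad\gamma(b-x)=-\gamma(x).$$
By a standard argument [3, 5], $\gamma$ is Lipschitz: subadditivity gives
$$(\pi+\gamma)(x+u)-(\pi+\gamma)(x)\le(\pi+\gamma)(u)\le2\pi(u)\le2L|u|.$$
On the cores define
$$\alpha_i(x):=\frac{\gamma(p+\varepsilon(10Ri+x))}{\varepsilon L},\qquad\kappa_m(z):=\frac{\gamma(2p+\varepsilon(10Rm+z))}{\varepsilon L}.$$
By (4),
$$|\alpha_i(x)+\alpha_j(y)-\kappa_{i+j}(x+y)|\le A_i(x)+A_j(y)-C_{i+j}(x+y).\tag{6}$$
So Lemma 11 applies and provides a function $Q$.

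**Lemma 12.** *There are $\lambda,\mu\in\mathbb R$ such that $Q(s)=\lambda s+\mu$ for all $s\in S$.*

*Proof.* We have $C_2(2w)=2A_1(w)$, and hence $\kappa_2(2w)=2\alpha_1(w)$. For $i=j=1$, inequality (6) therefore says that both $A_1+\alpha_1$ and $A_1-\alpha_1$ are midpoint convex. Being continuous, they are convex. Their slopes on $X_1(\sigma)$ are $\sigma\pm Q(\sigma)$, and these must be nondecreasing in $\sigma$. Thus $Q$ is $1$-Lipschitz. We extend it affinely across the gaps of $S$.

Let $H_w$ be one of the hats that make up $D_l$. Then $D_l=H_w$ on $[w^-,w^+]$, and Lemma 11(ii) gives
$$\frac{Q(w)-Q(w^-)}{w-w^-}=\frac{Q(w^+)-Q(w)}{w^+-w}.\tag{7}$$

We show by induction that $Q$ is affine on the closure of every gap of $S_k$. This holds for $k=0$. If it holds for some $k<r$, then by (7) the function $Q$ has no kink at any point of $S_k\setminus S_{k+1}$. So $Q$ is locally affine, and hence affine, on each gap of $S_{k+1}$. By continuity it is affine on the closure of that gap. The case $k=r$ is the lemma. ∎

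By Lemmas 11(i) and 12,
$$\gamma'=\lambda\pi'+\mu L\tag{8}$$
almost everywhere on the cores. By symmetry, (8) also holds on their mirror images.

Next, let $[u,u']$ be an interval on which $\pi$ has slope $L$. For small $\delta>0$, the function $\Delta_\pi$ vanishes on $[0,\delta]\times[u,u'-\delta]$, and so does $\Delta_\gamma$. By the Interval Lemma, $\gamma$ is affine on $[u,u']$, with the same slope as just to the right of $0$. This applies in particular to the part of a core that corresponds to $X_1(1)$, where (8) is already known. Hence (8) holds on all intervals of slope $L$. The same argument, with $[-\delta,0]$ and $X_1(-1)$, covers the intervals of slope $-L$.

Thus (8) holds almost everywhere, and $\gamma(x)=\lambda\pi(x)+\mu Lx$. From $\gamma(1)=0$ we get $\mu=0$, and then $\gamma(b)=0$ gives $\lambda=0$. So $\gamma=0$, and the proof of Theorem 3 is complete.

## 4 Finite cyclic groups

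We now prove Theorem 5. We use the blocks of Section 3.2 to produce a face of the polytope of minimal functions whose members are all piecewise polynomial along arithmetic progressions of a fixed step $k$. We then select a vertex of this face and apply an automorphism of the group, as in [7]. All implied constants depend only on $b$ and $d$.

### 4.1 Blocks with polynomial slopes

Let $N$ be a large integer, and let $\nabla$ denote the forward difference in the integer variable $\nu$. Put
$$g(\nu):=\Big(\frac{\nu}{3N}\Big)^{d-1},\qquad\sigma_{\nu,j}:=g(\nu)+\nabla^jg(\nu)\quad(N\le\nu<2N,\ 1\le j\le d).$$
For $j<d$ the number $\nabla^jg(\nu)$ is positive and of order $N^{-j}$, while $\nabla^dg=0$. Therefore
$$0<g(\nu)=\sigma_{\nu,d}<\sigma_{\nu,d-1}<\dots<\sigma_{\nu,1}=g(\nu+1)<1.$$
Let $S$ consist of these points and $\pm1$.

For $N\le\nu\le2N-2$ and $1\le j\le d-1$, let $H_{\nu,j}$ be the Lipschitz function that vanishes to the left of $g(\nu)$ and has derivative
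$$\mathbf 1_{(g(\nu),\,\sigma_{\nu,j})}+\mathbf 1_{(g(\nu),\,\sigma_{\nu,j+1})}-\mathbf 1_{(g(\nu+1),\,\sigma_{\nu+1,j})}.$$
This derivative has integral $\nabla^jg(\nu)+\nabla^{j+1}g(\nu)-\nabla^jg(\nu+1)=0$. It is nonnegative before $g(\nu+1)$ and nonpositive afterwards. So $H_{\nu,j}$ is nonnegative and vanishes outside $(g(\nu),g(\nu+2))$. For each $j$, sum these functions separately over even $\nu$ and over odd $\nu$. This gives $M:=2(d-1)$ functions $D_1,\dots,D_M\ge0$ with bounded integer slopes.

Choose large even integers $e_2,\dots,e_d$, depending only on $d$, whose sum is a power of $2$. Denote this sum by $k/4$. Give $\sigma_{\nu,j}$ the weight $e(\sigma_{\nu,j}):=e_j$ for $2\le j\le d$, and give $g(2N)$ the weight $e_d$. Define
$$\Phi_i(s):=\frac12\sum_{\sigma\in S\setminus\{\pm1\}}e(\sigma)|s-\sigma|-\sum_{1\le l<i}(i-l)D_l(s).$$
If the $e_j$ are large enough, each $\Phi_i'$ has a positive jump at every point of $S\setminus\{\pm1\}$, so the sequence is admissible. These jumps are $O(1)$ and all slopes are integers. Hence the blocks are piecewise linear with integer breakpoints, and we may take for $R$ an integer of size $O(N)$.

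For $N+2\le\nu\le2N-2$, the length of $X_i(\sigma_{\nu,j})$ depends only on $i$, $j$ and the parity of $\nu$. Over one period of this pattern the jumps of each $D_l'$ add up to zero, and the weights add up to $k/2$. Thus, as long as both indices $\nu$ and $\nu+2$ are in this range,
$$X_i(\sigma_{\nu+2,j})=X_i(\sigma_{\nu,j})+k/2.\tag{9}$$
By the *middle* of a core we mean the part corresponding to the slopes $\sigma_{\nu,j}$ with $N+2\le\nu\le2N-2$ and $2\le j\le d$. In the coordinate of its block it has length at least $N-3$. The rest of the core consists of two intervals of slope $\pm1$ and two intervals of length $O(1)$.

Let $b^*$ be the fractional part of $kb$. It is nonzero because $b$ has odd denominator. For large $q$ we can choose $p\in G_q$ and $L=O(1)$ so that (2), with $b^*$ in place of $b$, has the required separation. Since $T=O(N)$, we can take $N=\lfloor q/K_0\rfloor$, with a constant $K_0\ge1$ so large that Lemma 10 applies with $\varepsilon=1/q$. Let $\pi$ be the resulting minimal function for $I_{b^*}$.

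### 4.2 A face of piecewise polynomial functions

The restriction of $\pi$ to $G_q$ belongs to the polytope of minimal functions for $(G_q,b^*)$. Let $\mathcal F$ be the smallest face that contains it. Every $\vartheta\in\mathcal F$ satisfies $\Delta_\vartheta=0$ at all pairs of points of $G_q$ where $\Delta_\pi=0$.

**Lemma 13.** *There is a linear functional $\lambda$ on $\mathcal F$, with $\lambda(\pi)=(3N)^{1-d}$, such that every $\vartheta\in\mathcal F$ has the following properties:*

(i) *$|\vartheta(x+1/q)-\vartheta(x)|=O(1/q)$;*

(ii) *$G_q$ splits into $O(1)$ arcs such that, along any progression $x_0+kt/q$ that stays in one arc, $\vartheta$ is a polynomial in $t$ of degree at most $d$;*

(iii) *one of these arcs is the middle of the core of $A_0$, and there the coefficient of $t^d$ is $4^{d-1}kL\,\lambda(\vartheta)/(dq)$.*

*Proof.* Since $\pi(x)=L|x|$ near $0$, we have $\vartheta(\pm j/q)=j\,\vartheta(\pm1/q)$ for $0\le j\le q/(2L)$. As $\vartheta\le1$, this gives $\vartheta(\pm1/q)=O(1/q)$, and (i) follows from subadditivity.

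On an interval where $\pi$ has slope $L$, we have $\Delta_\pi(x,1/q)=0$ whenever $x$ and $x+1/q$ lie in the interval. So $\vartheta$ has constant increments there. The same holds for slope $-L$, using $-1/q$. By symmetry, it remains to study the middles of the cores.

For integers $x$ and $z$ put
$$\alpha_i(x):=\frac qL\,\vartheta\Big(p+\frac{10Ri+x}q\Big),\qquad\kappa_m(z):=\frac qL\,\vartheta\Big(2p+\frac{10Rm+z}q\Big),$$
and interpolate linearly. The hypothesis of Lemma 11 holds at integer points. Both $A_i(x)+A_j(y)-C_{i+j}(x+y)$ and $\alpha_i(x)+\alpha_j(y)-\kappa_{i+j}(x+y)$ are affine on each triangle cut out by the lines $x\in\mathbb Z$, $y\in\mathbb Z$, $x+y\in\mathbb Z$. The first is nonnegative, so its zeros in such a triangle form a face of the triangle. Hence the hypothesis holds everywhere. The resulting function $Q$ is Lipschitz because $S$ is finite. It depends linearly on $\vartheta$, and it is the identity for $\vartheta=\pi$.

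Put $u(\nu):=Q(g(\nu))$ and $u_j(\nu):=Q(\sigma_{\nu,j})-u(\nu)$. Then $u_1=\nabla u$ and $u_d=0$. Lemma 11(ii), applied on $[g(\nu),g(\nu+2)]$ to the function $D_l$ that contains $H_{\nu,j}$, gives
$$u_j(\nu)+u_{j+1}(\nu)-u_j(\nu+1)=0\qquad(1\le j\le d-1).$$
Thus $\nabla u_j=u_{j+1}$. It follows that $u_j$ is a polynomial of degree at most $d-1-j$, and $u$ is a polynomial of degree at most $d-1$. Let $\lambda(\vartheta)$ be the coefficient of $\nu^{d-1}$ in $u$. For every $j$, the function $\nu\mapsto Q(\sigma_{\nu,j})$ is then a polynomial of degree at most $d-1$ with this same coefficient of $\nu^{d-1}$.

In the middle of a core, each unit increment of $\alpha_i$ or $\kappa_m$ is one of the numbers $Q(\sigma_{\nu,j})$. By (9), a shift of the argument by $k$ preserves $j$, and raises $\nu$ by $4$ for $\alpha_i$ and by $2$ for $\kappa_m$. Therefore $\alpha_i(x+kt+k)-\alpha_i(x+kt)$ is a sum of $k$ polynomials in $t$ of degree at most $d-1$, each with coefficient $4^{d-1}\lambda(\vartheta)$ at $t^{d-1}$. So $\alpha_i(x+kt)$ is a polynomial of degree at most $d$, with coefficient $4^{d-1}k\lambda(\vartheta)/d$ at $t^d$. In the same way $\kappa_m(z+kt)$ is a polynomial of degree at most $d$. This proves (ii) and (iii). ∎

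### 4.3 Choosing the facet

Let $\vartheta$ be a vertex of $\mathcal F$ that maximizes $\lambda$. It is extreme for $(G_q,b^*)$, and $\lambda(\vartheta)\ge(3N)^{1-d}$. Since $q$ is odd and $k$ is a power of $2$, multiplication by $k$ is an automorphism of $G_q$, and it sends $b$ to $b^*$. Hence $\theta(x):=\vartheta(kx)$ is extreme for $(G_q,b)$.

Property (i) of Theorem 5 follows from Lemma 13(i). As $x$ runs through $0,1/q,\dots,(q-1)/q$, the point $kx$ advances in steps of $k/q$ and goes $k$ times around the circle. It therefore visits each arc of Lemma 13(ii) in at most $k+1$ runs of consecutive values of $x$. This gives property (ii).

Finally, a run through the middle of the core of $A_0$ has $\Omega(N)=\Omega(q)$ points. By Lemma 13(iii), the coefficient of $x^d$ on this run is
$$\frac{4^{d-1}kL}{d}\,q^{d-1}\lambda(\vartheta)\ \ge\ \frac{4^{d-1}kL}{d}\Big(\frac q{3N}\Big)^{d-1}=\Omega(1).$$
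This gives property (iii) and completes the proof of Theorem 5.

## 5 Concluding remarks

By Theorem 2, a piecewise convex–concave extreme function that is differentiable inside each piece is affine on each piece, even if it jumps at the breakpoints. Indeed, its derivative maps each piece onto a countable interval.

The proof of Theorem 2 is local in the slope, and in its local form it contains the theorem of [6]. Fix an open interval $H$, and allow also pieces on which $\pi$ is of class $\mathcal C^1$ with derivative outside $H$. On such a piece $\pi$ is monotone up to a linear function, so it has limits at the endpoints. Take $s_0$ and the points $t_j$ in $H$. Then $\gamma$ vanishes on the new pieces. If a free coordinate in Lemma 8 lies in one of them, then $s\notin H$, and Lemma 6 shows that $\gamma$ vanishes at all three coordinates. The rest of the argument is unchanged and gives $\Sigma^{(n+2)}\cap H=\emptyset$ for extreme $\pi$. For a piecewise $\mathcal C^2$ minimal function that is not piecewise linear, [6, Lemma 6] provides an interval $H\subseteq\Sigma$ and a partition of this kind, so the function is not extreme.

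Several questions remain. Corollary 4(ii) determines the largest rank only up to a constant factor, and we do not know the least number of convex or concave pieces of an extreme function that is not piecewise linear. The Lipschitz assumption in Theorem 3 leaves open which convex functions with unbounded slopes can occur. Lastly, our proof of Theorem 5 selects a vertex by linear optimization, and so does not prescribe the lower-order coefficients of the polynomial pieces. It would be interesting to know which polynomials can appear as pieces of such facets.
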